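# The Sharp Detection Boundary for Time–Frequency Separability in the Supremum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Zhou test the structure of an evolutionary spectrum by checking whether a fitted null surface stays inside a simultaneous confidence region (SCR). We determine how far such tests can be improved. We consider locally stationary, possibly nonlinear series with sufficiently many moments and at least quadratically decaying physical dependence. Departures from the null are measured by the supremum distance of the smoothed log-spectrum on an interior grid with order $C$ times and order $B$ frequencies. For positive definite lag windows and a range of bandwidths matched to the model, the detection boundary for separability is $\sqrt{\log(BC)}$ standard errors. No test does better, and a maximum cycle mean attains the boundary. If $B$ also grows polynomially, the SCR test has only trivial worst-case power below $\sqrt{2\log(BC)}$ standard errors, and the limiting minimax risk at $\sqrt{\log(BC)}+t$ is discontinuous: it equals $1$ for $t<0$ and $\Phi(-2t)$ for $t>0$. For Lipschitz log-spectra we find the exact separation constant for the unsmoothed spectrum on an interior rectangle. The boundaries for stationarity and time-varying white noise are obtained as well.

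## 1. Introduction

An evolutionary spectrum is *separable* if $f(u,\theta)=g(u)h(\theta)$, where $u$ is rescaled time and $\theta$ is frequency. The scale of such a series may change while its correlations do not. The notion goes back to Priestley [Pri65], and Priestley and Subba Rao [PS69] tested it by an analysis of variance of log-spectral estimates.

Yang and Zhou [YZ22] constructed an SCR for $f$ on a grid with order $C$ times and order $B$ frequencies. Its half-width is asymptotically $\sqrt{2\log(BC)}$ standard errors. In their Section 5.2 they test separability, stationarity and time-varying white noise by fitting a spectrum under the null and rejecting if the fit leaves the SCR. They point out that departures of larger order than the width of the SCR are detected. This leaves open whether that width is the true limit of detection.

This paper shows that it is not, and finds the limit. Under Conditions (a)–(c) of Section 2, the smallest uniformly detectable supremum distance of the smoothed log-spectrum from a hypothesis $H$ is asymptotically $d_H$ standard errors, with $d_H$ as follows (Theorem 3.3).

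| Hypothesis $H$ | Form of $\log(2\pi f)$ | $d_H^2$ | $\ell_H$ |
|---|---|---|---|
| fixed spectrum (fix) | $0$ | $2\log B+2\log C$ | 1 |
| stationarity (stat) | $h(\theta)$ | $\log B+2\log C$ | 2 |
| time-varying white noise (wn) | $g(u)$ | $2\log B+\log C$ | 2 |
| separability (sep) | $g(u)+h(\theta)$ | $\log B+\log C$ | 4 |

Here $\ell_H$ is the smallest number of grid points that can witness a violation of $H$. The lower bound applies to every test based on the raw series. The upper bound needs neither Gaussianity nor linearity.

Two further results hold when $B$ also grows polynomially. First, the SCR test needs the distance $d_{\rm fix}$ under all four hypotheses, whatever fixed critical value is used (Theorem 3.5). For separability it thus loses a factor $\sqrt2$, which on a given grid corresponds to half of the sample. Second, we compute the minimax risk within a bounded distance of the boundary (Theorem 3.4). For separability its limit jumps from $1$ to $1/2$. The reason is that four-point violations are least favourable above the boundary, whereas arbitrarily long cycles are least favourable below it.

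Finally, Theorem 4.1 removes the bandwidths from the formulation. If $\log f$ has Lipschitz constants $L_1,L_2$, then under the moment and dependence conditions stated there, the exact separation radius for separability on an interior rectangle is $(3\pi L_1L_2\log N/N)^{1/4}$, where $N$ is the sample size.

The closest optimality results are those of Lepski and Tsybakov [LT00], who found exact constants for testing a simple hypothesis in supremum norm in Gaussian white noise, and of Dümbgen and Spokoiny [DS01], who also treated univariate shape constraints. Additivity was studied in $L^2$, at the level of rates, in [ADS09]. Later work on spectral bands, such as [KLP24] for stationary series, improves the grid and the calibration. To our knowledge, neither the constants for the three composite hypotheses nor the discontinuity were known, even in a Gaussian regression model.

Several tools are borrowed. The duality between additive approximation and cycles is due to Diliberto and Straus [DS51]; see [Gol82] for its graph form. The truncated second moment method for planted structures is standard [IS03, BI13]. Competition between short and long cycles occurs, for exponential weights and without a testing problem, in [MW13]. The kernel behind Theorem 4.1 comes from optimal recovery [Don94, LT00], and our treatment of quadratic forms follows [LW10].

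Section 2 formulates the problem. Section 3 gives the detection boundaries, and Section 4 treats Lipschitz log-spectra. The theorems are proved in Section 5 and the lemmas in Appendix A.

## 2. Problem Formulation

Following [ZW09], let $X_t=G(t/N,\mathcal F_t)$, $1\le t\le N$, where $\mathcal F_t=(\dots,\epsilon_{t-1},\epsilon_t)$, the $\epsilon_t$ are i.i.d., and $\mathbb EG(u,\mathcal F_0)=0$. The filter $G$ may depend on $N$. The physical dependence measure $\delta_p(k)$ is the supremum over $u$ of the $L^p$ change in $G(u,\mathcal F_k)$ when $\epsilon_0$ is replaced by an independent copy. Put
$$r(u,k)=\mathbb E[G(u,\mathcal F_0)G(u,\mathcal F_k)],\qquad f(u,\theta)=\frac1{2\pi}\sum_k r(u,k)\cos k\theta .$$

**Definition 2.1** (Model). Fix $p$, $K_0>0$ and $f_*\in(0,1/(2\pi))$. Fix a positive non-increasing sequence $\psi(k)=O(k^{-2})$ with $\psi(0)>2\|\mathcal N(0,1)\|_p$. The class $\mathcal P$ consists of the series with
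$$\delta_p(k)\le\psi(k),\qquad \|G(u,\mathcal F_0)-G(u',\mathcal F_0)\|_2\le K_0|u-u'|,\qquad f\ge f_* .$$
It contains standard Gaussian white noise, whose law we denote by $P_0$.

**Definition 2.2** (Estimator and smoothed spectrum). For a window length $n$, a maximal lag $B$, a taper $\tau$ and a lag window $a$, let
$$w_u(s,t)=\tau\Big(\frac{s-uN}n\Big)\tau\Big(\frac{t-uN}n\Big)a\Big(\frac{s-t}B\Big),\qquad A(x,y)=\tau^2(x)a(y).$$
The estimator of [YZ22], the smoothed spectrum that it targets, and its squared relative standard error are
$$\hat f(u,\theta)=\frac1{2\pi n}\sum_{s,t}w_u(s,t)X_sX_t\cos((s-t)\theta),$$
$$\bar f(u,\theta)=\frac1{2\pi}\sum_k\cos k\theta\int A(x,k/B)\,r(u+xn/N,k)\,dx,\qquad \sigma^2=\frac Bn\|A\|^2,$$
where $\|A\|^2=\iint A^2=\int\tau^4\int a^2$. The factor $\int\tau^4$ is missing from the normalization in [YZ22], but this does not affect their bootstrap.

Put $C=N/n$. Fix a non-degenerate closed rectangle $\Omega\subset(0,1)\times(0,\pi)$ and let
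$$\mathcal G=\Omega\cap\{(in/N,\,j\pi/B):i,j\in\mathbb Z\}.$$
We call its points *cells*, its times *rows* and its frequencies *columns*. We use the following conditions.

- **Condition (a).** $B\to\infty$, and for some $\kappa>0$ we have $C\ge N^\kappa$, $n/B\ge N^\kappa$ and $p\ge64/\kappa$.
- **Condition (b).** $\tau$ and $a$ are Lipschitz on $\mathbb R$ and supported in $[-\frac12,\frac12]$ and $[-1,1]$ respectively. Also $\int\tau^2=1$, $a(0)=1$, and $a$ is even and positive definite.
- **Condition (c).** $N^2\log N=o(n^3)$ and $\sqrt{\log N/(nB)}=o(\psi(B))$.
- **Condition (d).** $B\ge N^\kappa$.

**Remark 2.3.** The moment order in (a) is not optimized. The Bartlett and Parzen windows satisfy (b). Condition (c) is used only for lower bounds, and ensures that $\mathcal P$ contains spectra with critical bumps of the size of one cell.

For example, take $n\asymp N^{3/4}$. If $\psi$ is geometric, as in [YZ22], then (c) allows $B\sim c\log N$ for small $c$, but excludes (d). If $\psi(k)\asymp k^{-\beta}$ with $\beta\ge2$, then $B\asymp N^b$ satisfies (c) and (d) for $0<b<3/(8\beta-4)$ and small $\kappa$.

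**Definition 2.4** (Testing problem). Let $V_H$ be the linear space of functions of the form shown in the table. For a set $\mathcal E$ put
$$D_H(\varphi;\mathcal E)=\inf_{\varphi_0\in V_H}\sup_{\mathcal E}|\varphi-\varphi_0|.$$
The null consists of the members of $\mathcal P$ with $\log(2\pi f)\in V_H$. The alternative at distance $d$ consists of those with $D_H(\log(2\pi\bar f);\mathcal G)\ge\sigma d$. The *risk* of a test is its maximal type I error plus its maximal type II error. We write $\mathcal R_H(d)$ for the infimum of the risk over all tests based on $X_1,\dots,X_N$.

Because $A$ is a product, the null implies $\log(2\pi\bar f)\in V_H$ exactly. No undersmoothing is therefore needed.

## 3. Detection Boundaries

**Definition 3.1** (Patterns). A *pattern* $\gamma$ for $H$ is a set of $|\gamma|$ cells with signs $\gamma_z=\pm1$, of the following kind.

- For fix, it is one cell with either sign.
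- For stat, it is two cells of opposite signs in one column.
- For wn, it is two cells of opposite signs in one row.
- For sep, it is an alternating cycle. That is, for $k\ge2$ distinct rows $i_m$ and $k$ distinct columns $j_m$, it has sign $+$ at $(i_m,j_m)$ and $-$ at $(i_{m+1},j_m)$, where $i_{k+1}=i_1$.

Write $\langle\gamma,\varphi\rangle=\sum_{z\in\gamma}\gamma_z\varphi(z)$.

**Lemma 3.2.** *On a finite product grid with at least two rows and two columns, $D_H(\varphi)=\max_\gamma\langle\gamma,\varphi\rangle/|\gamma|$. For separability and $k\ge2$, the maximum over $|\gamma|\le2k$ is at least $(1-1/k)D_{\rm sep}(\varphi)$.*

*Proof.* See Appendix A.1. ∎

The *Chebyshev test* rejects $H$ if $\hat f$ is not positive on $\mathcal G$, or if
$$T_H:=\sigma^{-1}D_H(\log(2\pi\hat f);\mathcal G)>x_H:=d_H(1+B^{-1/16})+(\log N)^{-1/4}.$$
Equivalently, it accepts when *some* null surface fits in the band $\hat f e^{\pm\sigma x_H}$. For separability this band is asymptotically narrower than the SCR by a factor $\sqrt2$. The statistic $T_{\rm sep}$ is a maximum cycle mean, so Karp's algorithm [Kar78] computes it in $O(BC(B+C))$ operations.

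**Theorem 3.3.** *Assume (a) and (b), and fix $\delta\in(0,1)$. For each $H$, the risk of the Chebyshev test at distance $(1+\delta)d_H$ tends to $0$. If (c) also holds, then $\mathcal R_H((1-\delta)d_H)\to1$.*

*Proof.* See Sections 5.2 and 5.3. ∎

### 3.1. The critical window

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.4.** *Assume (a)–(d). For each $H$ and each fixed $t>0$,*
$$\mathcal R_H(d_H+t)\to\Phi(-\sqrt{\ell_H}\,t),$$
*and the Chebyshev test attains this limit. For the hypotheses fix and stat the same holds for all real $t$. For separability, in contrast,*
$$\mathcal R_{\rm sep}\big(\sqrt{\log(BC)}+t\big)\to\begin{cases}1,&t<0,\\ \Phi(-2t),&t>0.\end{cases}$$

*Proof.* See Sections 5.2 and 5.3. ∎

### 3.2. Comparison with the confidence region test

We use the null fits of [YZ22, Section 5.2], with integrals replaced by averages over $\mathcal G$. Thus $\tilde f$ is the column mean of $\hat f$ for stat and the row mean for wn. For sep it is their product divided by the grand mean. For fix we put $\tilde f=1/(2\pi)$. The SCR test rejects for large values of
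$$S_H=\sigma^{-1}\max_{\mathcal G}|\tilde f/\hat f-1|.$$

**Theorem 3.5.** *Assume (a)–(d), and fix $H$ and $\delta\in(0,1)$. There are Gaussian time-varying moving averages, with laws $P_N$, that belong to the alternative at distance $(1-\delta)\sqrt{2\log(BC)}$ and satisfy*
$$\sup_y|P_N(S_H>y)-P_0(S_H>y)|\to0 .$$

*Proof.* See Section 5.4. ∎

Thus the power of the SCR test against $P_N$ is asymptotically at most its size. This holds for every critical value independent of the data, including the bootstrap value of [YZ22]. For the three composite hypotheses and small $\delta$, the Chebyshev test detects the same $P_N$ with probability tending to one.

## 4. Exact Constants for Lipschitz Log-Spectra

Fix $L_1,L_2>0$ and $p\ge320$. Let $\psi(k)=K_1(1+k)^{-2}$ with $K_1\ge24(1+L_2)\|\mathcal N(0,1)\|_p$. Let $\mathcal P^L$ consist of the members of $\mathcal P$ with
$$|\log f(u,\theta)-\log f(u',\theta')|\le L_1|u-u'|+L_2|\theta-\theta'|.$$
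Within $\mathcal P^L$, let $\mathcal R^L_H(\rho)$ be the minimax risk for testing $H$ against $D_H(\log(2\pi f);\Omega)\ge\rho$. This problem involves no kernel, bandwidth or grid.

**Theorem 4.1.** *Let $\chi_{\rm fix}=1$, $\chi_{\rm stat}=\chi_{\rm wn}=3/4$, $\chi_{\rm sep}=1/2$, and*
$$\rho_H=\Big(6\pi\chi_HL_1L_2\,\frac{\log N}N\Big)^{1/4}.$$
*For every $\delta\in(0,1)$, we have $\mathcal R_H^L((1+\delta)\rho_H)\to0$ and $\mathcal R_H^L((1-\delta)\rho_H)\to1$.*

*Proof.* See Section 5.5. ∎

## 5. Proofs of Main Results

Below, $K$ and $c$ are positive constants that do not depend on $N$, on the cells, or on the member of $\mathcal P$. "With high probability" (w.h.p.) means with probability tending to one uniformly over $\mathcal P$. Put $\nu=\min(B,N^\kappa)$ and $\zeta=N^{-\kappa/8}$. Note that $d_H\asymp\sqrt{\log N}$.

### 5.1. Preliminaries

Theorem 4.1 needs a kernel that is not a product. Call $(A,w)$ *admissible* if the following hold.

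- $A$ is Lipschitz on $\mathbb R^2$ and supported in $[-\frac12,\frac12]\times[-1,1]$, with $\int A(x,0)dx=1$.
- Each $A(x,\cdot)$ is even and positive definite.
- $w_u$ is symmetric, and vanishes unless $|s-t|<B$ and both $s,t$ lie in the window $(uN-n/2,uN+n/2)$.
- $w_u(s,t)=A((s-uN)/n,(s-t)/B)+O(B/n)$.

Condition (b) gives an admissible pair. For any $A$ as above, so does the restriction of $A((s+t-2uN)/(2n),(s-t)/B)$ to the window. Lemmas 5.1–5.3 and Proposition 5.4 assume (a) and admissibility.

For $z=(u,\theta)$ and $z'=(u',\theta')$ in $\Omega$, define
$$Z(z)=\frac{\hat f(z)-\mathbb E\hat f(z)}{\sigma\bar f(z)},$$
$$R(z,z')=\frac1{\|A\|^2}\iint A(x,y)A\Big(x+\frac{N(u-u')}n,y\Big)\cos(B(\theta-\theta')y)\,dx\,dy .$$
We have $R\le R(z,z)=1$. Also $R\ge0$, because a product of positive definite functions is positive definite. Finally, $R=0$ if $|u-u'|\ge n/N$, and $R\le K/(B|\theta-\theta'|)$ by integration by parts.

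**Lemma 5.1.** *Uniformly on $\Omega$, we have $\bar f=f+O(\nu^{-1/2})$, $\mathbb E\hat f=\bar f+O(\sigma N^{-c})$ and*
$$\operatorname{Cov}(Z(z),Z(z'))=R(z,z')+O(\nu^{-1/8}).$$

**Lemma 5.2.** *There are a partition of $\{1,\dots,N\}$ into intervals $I_b$ of length at most $n/2$ and independent centered random functions $W_b$ on $\Omega$ with the following properties. We have $|W_b|\le2\zeta$, and $W_b(z)=0$ unless $I_b$ meets the window of $z$. Moreover, $Z'=\sum_bW_b$ satisfies $\|Z(z)-Z'(z)\|_{p/4}\le K\zeta$.*

*Proof.* See Appendices A.2–A.4. ∎

In particular, the covariance formula also holds for $Z'$. Suppose that a linear combination $U$ of values of $Z'$ has variance at most $V$, and that each $W_b$ contributes at most $b_0$ to it in absolute value. Bernstein's inequality gives
$$\mathbb P(U>y)\le\exp\{-y^2/(2V+b_0y)\}.\tag{1}$$
On a grid of at most $N$ points, Markov's inequality and (1) show that w.h.p. $\max|Z-Z'|\le N^{-\kappa/32}$ and $\max|Z'|\le K\sqrt{\log N}$. Since $\sigma\le KN^{-\kappa/2}$, expanding the logarithm gives, w.h.p. and uniformly on the grid,
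$$Y:=\sigma^{-1}\log(2\pi\hat f)=\mu+Z'+O(N^{-c}),\qquad\mu:=\sigma^{-1}\log(2\pi\bar f).\tag{2}$$

### 5.2. Upper bounds in Theorems 3.3 and 3.4

Let $\gamma$ be a pattern on $\mathcal G$ with $\ell$ cells. Each row contains at most two of its cells, and two cells in one row have opposite signs. Values of $Z'$ in adjacent rows have covariance $O(\nu^{-1/8})$, and rows further apart are independent. Since $R\ge0$,
$$\operatorname{Var}\langle\gamma,Z'\rangle\le\ell(1+K\nu^{-1/8}),\tag{3}$$
with $K$ independent of $\ell$. Each $W_b$ contributes at most $8\zeta$.

Put $x=x_H-\frac12(\log N)^{-1/4}$. By (1) and (3),
$$\mathbb P(\langle\gamma,Z'\rangle>\ell x)\le\exp\Big\{-\frac{\ell x^2}{2(1+K\nu^{-1/8}+4\zeta x)}\Big\}\le\exp\Big\{-\frac{\ell d_H^2}2-c\ell(\log N)^{1/4}\Big\}.$$
There are at most $2BC$, $BC^2$, $B^2C$ and $(BC)^{\ell/2}$ patterns with $\ell$ cells for the four hypotheses respectively. In each case this is at most $2e^{\ell d_H^2/2}$. Summing over all patterns and using Lemma 3.2 gives $D_H(Z';\mathcal G)\le x$ w.h.p. Under the null $\mu\in V_H$, so the type I error tends to zero by (2).

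Under the alternative at distance $d$, Lemma 3.2 supplies a non-random pattern with $\ell\ge\ell_H$ cells and $\langle\gamma,\mu\rangle\ge\ell d$. By (2), the type II error is at most
$$\mathbb P\Big(\ell^{-1/2}\langle\gamma,Z'\rangle\le-\sqrt\ell\,(d-x_H-o(1))\Big)+o(1).\tag{4}$$
If $d=(1+\delta)d_H$, then $d-x_H\to\infty$ and (4) tends to zero by (3).

Under (d) we have $x_H-d_H\to0$. The variable in (4) is a sum of independent centered terms bounded by $8\zeta$. By Lindeberg's theorem, along any sequence of alternatives its subsequential limits are centered normal with variance at most one. For $d=d_H+t$ with $t>0$, the limit superior of (4) is therefore at most $\Phi(-\sqrt{\ell_H}t)$. For fix and stat we have $\ell=\ell_H$ and the variance tends to one, so the bound holds for all $t$. ∎

### 5.3. Lower bounds in Theorems 3.3 and 3.4

Let $\mathcal G^\circ$ retain every $s_N$-th column of $\mathcal G$, where $s_N=\lceil\min(\sqrt B,\log^2N)\rceil$. Put $\omega=\nu^{-1/8}+1/s_N$. Then $\omega\to0$, and $\omega\log N\to0$ under (d).

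Let $v=(v_z)$ be supported on a bounded number of cells $z=(u_z,\theta_z)$ of $\mathcal G$, with $|v|\le K\sqrt{\log N}$. Let $P_v$ be the law of
$$X_t=\big(1+\tfrac12c_0(t/N)\big)\epsilon_t+\sum_{k=1}^{B-1}c_k(t/N)\epsilon_{t-k},\tag{5}$$
where the $\epsilon_t$ are standard normal and
$$c_k(u)=\frac2{n\sigma}\sum_zv_zA\Big(\frac{N(u-u_z)}n,\frac kB\Big)\cos k\theta_z .$$
Let $Z^0=2\pi(\hat f-\mathbb E_0\hat f)/\sigma$, which equals $Z$ under $P_0$. Let $\Sigma$ be its covariance matrix under $P_0$. Define
$$\Lambda(v)=\log\mathbb E_0e^{\langle v,Z^0\rangle},\qquad\mathcal L_v=e^{\langle v,Z^0\rangle-\Lambda(v)},\qquad dQ_v=\mathcal L_v\,dP_0 .$$

**Lemma 5.3.** *The following hold uniformly in such $v$.*

1. *$\Lambda(v)=\frac12v^\top\Sigma v+o(1)$.*
2. *The total variation distance between $P_v$ and $Q_v$ tends to zero.*
3. *Under $P_v$, we have $\mu(z)=\sum_{z'}v_{z'}R(z,z')+O(|v|B^{-1/2}+\sigma\log N)$.*
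4. *Under (c), $P_v\in\mathcal P$ for large $N$.*

*Proof.* See Appendix A.5. ∎

**Proposition 5.4.** *Fix $H$ and a possible pattern size $\ell$. Let $\Gamma$ be the set of patterns with $\ell$ cells in $\mathcal G^\circ$. Let $b_N(d)$ be the smallest sum of the two error probabilities for testing $P_0$ against $|\Gamma|^{-1}\sum_{\gamma\in\Gamma}P_{d\gamma}$.*

*(i) If $d=(1-\delta)d_H$ with fixed $\delta\in(0,1)$, then $b_N(d)\to1$.*

*(ii) If (d) holds and $d=d_H+t$ with fixed $t$, then $\liminf b_N(d)\ge\Phi(-\sqrt\ell\,t)$.*

*Proof.* By Lemma 5.3 we may replace $P_{d\gamma}$ by $Q_{d\gamma}$. On a bounded number of cells of $\mathcal G^\circ$, Lemma 5.1 gives $\Sigma=I+O(\omega)$. Hence
$$\Lambda(v)=\tfrac12|v|^2+O(\omega\log N)+o(1).\tag{6}$$
Under $Q_{d\gamma}$, the log moment generating function of $Z^0$ at $h$ is $\Lambda(d\gamma+h)-\Lambda(d\gamma)$. Lemma 5.3(1) therefore shows that, on the cells of $\gamma$ and uniformly in $\gamma$,
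$$Z^0-d\Sigma\gamma\Rightarrow\mathcal N(0,I_\ell),\qquad d\Sigma\gamma=d\gamma+O(\omega d).\tag{7}$$

Fix $\eta>0$ and put $\lambda_N=\sqrt\omega\,d+\sqrt d=o(d)$. Define
$$E_\gamma=\Big\{\max_{z\in\gamma}|\gamma_zZ^0(z)-d|\le\lambda_N,\ \ \langle\gamma,Z^0\rangle\le\ell(d_H-\eta)\Big\},\qquad\tilde{\mathcal L}=\frac1{|\Gamma|}\sum_\gamma\mathcal L_{d\gamma}\mathbf 1_{E_\gamma}.$$
By (7), $\mathbb E_0\tilde{\mathcal L}\to q$, where $q=1$ in case (i) and $q=\Phi(-\sqrt\ell(t+\eta))$ in case (ii). We show that $\operatorname{Var}_0\tilde{\mathcal L}\to0$ by classifying the pairs $\gamma,\gamma'$.

If they share no row, their terms are independent under $P_0$. If they have opposite signs at a common cell, then $E_\gamma\cap E_{\gamma'}=\emptyset$ and the covariance is non-positive. Otherwise let $e$ be the number of common cells, and let $\gamma\cup\gamma'$ be the signed union. On $E_\gamma$, (6) gives
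$$\mathcal L_{d\gamma}\mathcal L_{d\gamma'}\le N^{o(1)}\exp(ed^2/2)\,\mathcal L_{d(\gamma\cup\gamma')}.$$
The covariance is thus at most $N^{o(1)}\exp(ed^2/2)$.

*Case $e=0$.* The proportion of pairs that share a row is $O(1/C)$, so their contribution vanishes.

*Case $0<e<\ell$.* If the common cells occupy $e_r$ rows and $e_c$ columns, the proportion of such pairs is $O(C^{-e_r}(B/s_N)^{-e_c})$. For sep, the common cells form disjoint paths, so $e_r,e_c\ge e/2$ and $e_r+e_c\ge e+1$. For stat and wn, we have $e=e_r=e_c=1$. In every case
$$C^{-e_r}B^{-e_c}\le\exp(-ed_H^2/2)\min(B,C)^{-1/2}.$$
The contribution is at most $N^{o(1)}\exp\{e(d^2-d_H^2)/2\}\min(B,C)^{-1/2}$. In case (i) the exponential is at most $N^{-c}$. In case (ii) it is $N^{o(1)}$, and the last factor is at most $N^{-\kappa/2}$.

*Case $e=\ell$.* Here $\gamma=\gamma'$, and $|\Gamma|\ge\exp(\ell d_H^2/2)(\log N)^{-K}$. In case (i) the covariance bound above suffices. In case (ii) the error in (6) is $o(1)$, so on $E_\gamma$
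$$\mathcal L_{d\gamma}\le K\exp\{\ell d(d_H-\eta)-\ell d^2/2\}\le K\exp\{\ell(d_H-\eta)^2/2\}=o(|\Gamma|).$$
Since $\mathbb E_0\mathcal L_{d\gamma}=1$, this contribution also vanishes.

Thus $\tilde{\mathcal L}\to q$ in $P_0$-probability. By the Neyman–Pearson lemma,
$$b_N(d)\ge\mathbb E_0\min(1,\tilde{\mathcal L})-o(1)\to q.$$
Letting $\eta\downarrow0$ finishes the proof. ∎

Under (c), Lemma 5.3 shows that $P_{d\gamma}\in\mathcal P$ and
$$D_H(\mu;\mathcal G)\ge\langle\gamma,\mu\rangle/\ell=d(1+O(\omega)).$$
The law $P_0$ belongs to every null. Part (i), with $\delta/2$ in place of $\delta$, completes the proof of Theorem 3.3.

Under (d) we have $\omega d\to0$. Applying part (ii) with $t'>t$ and letting $t'\downarrow t$ gives
$$\liminf\mathcal R_H(d_H+t)\ge\Phi(-\sqrt\ell\,t)$$
for every possible pattern size $\ell$. The choice $\ell=\ell_H$ matches the upper bounds. For separability every even $\ell\ge4$ is possible, so for $t<0$ we may let $\ell\to\infty$. Since $\mathcal R_H\le1$, Theorem 3.4 follows. ∎

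### 5.4. Proof of Theorem 3.5

Take a pattern $\gamma$ with $\ell_H$ cells in $\mathcal G^\circ$, and put $d=(1-\delta/2)d_{\rm fix}$. As above, $P_N=P_{d\gamma}$ belongs to the stated alternative. Couple it with $P_0$ by using the same innovations. The two series then agree on the windows of all rows not met by $\gamma$. Let $Z^*$ be the maximum of $|Z^0|$ over those rows.

*Step 1. For every $\eta>0$, we have $(1-\eta)d_{\rm fix}\le Z^*\le(1+\eta)d_{\rm fix}$ w.h.p.*

The upper bound follows from (1). For the lower bound take $\eta$ small, and consider the test that rejects when $\max_{\mathcal G}|Z^0|>(1-\eta)d_{\rm fix}$. By (7), its power tends to one against single-cell alternatives of height $(1-\eta/2)d_{\rm fix}$. Proposition 5.4(i) then forces its rejection probability under $P_0$ to tend to one.

The pattern $\gamma$ meets at most two rows. Under $P_0$, the maximum over them is at most $(1+o(1))\sqrt{2\log B}$ w.h.p., by (1). Since $C\ge N^\kappa$, this is at most $(1-c)d_{\rm fix}$. The lower bound follows.

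*Step 2. Under both laws, $S_H=Z^*+O(N^{-c})$ w.h.p.*

Row and column averages of $R(\cdot,z')$ are $O(\log B/B)$ and $O(1/C)$. By Lemma 5.3(3), the row and column means of $\mu$ are therefore $O(N^{-c})$. By Lemma 5.1, those of $Z'$ have variance $O(N^{-c})$. By (1) they are all $O(N^{-c})$ w.h.p., with a smaller $c$. Since $2\pi\hat f=1+\sigma Y+O(\sigma^2\log N)$, we obtain
$$2\pi\tilde f=1+O(\sigma N^{-c}),\qquad S_H=\max_{\mathcal G}|Y|+O(N^{-c}).$$

Consider a row met by $\gamma$. On the $O(\log N)$ cells within $\log N$ columns of a cell of $\gamma$, we have $|\mu|\le d+o(d)$ and, w.h.p., $\max|Z'|=o(d)$. On the other cells, $\mu=o(d)$ and, w.h.p., $\max|Z'|\le\sqrt{2\log B}+o(d)$. By Step 1, the maximum of $|Y|$ is attained outside these rows. There $Y=Z^0+O(N^{-c})$.

*Step 3. If $h=N^{-c}$ for any fixed $c>0$, then $\sup_yP_0(|Z^*-y|\le h)\to0$.*

By Step 1 it suffices to take $|y/d_{\rm fix}-1|\le\eta$, with $\eta$ as small as we wish. Fix a cell $z$ and a sign, and let $v$ equal $\pm y$ at $z$ and zero elsewhere. Under $Q_v$, the variable $Z^0(z)$ is a constant plus a weighted sum of independent $\chi^2_1$ variables. The weights are $O(\sigma)$ and the variance tends to one (see Appendix A.5). A change of measure and the Berry–Esseen theorem give
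$$P_0(|\pm Z^0(z)-y|\le h)\le Ke^{-y^2/2}Q_v(|\pm Z^0(z)-y|\le h)\le Ke^{-y^2/2}(h+\sigma).$$
The sum over cells and signs is at most $KN^{2\eta}(h+\sigma)$, which tends to zero for small $\eta$.

Steps 2 and 3 prove the theorem. ∎

### 5.5. Proof of Theorem 4.1

Write $\rho=\rho_H$ and fix a large integer $J$. We write $\iota$ for any quantity with $\lim_{J\to\infty}\limsup_N|\iota|=0$. Constants may depend on $J$.

Let $\Delta(x,w)=(1-2|x|-|w|)_+$, so that $\iint\Delta=1/3$ and $\iint\Delta^2=1/6$. Let $a$ be the Parzen window. It is the characteristic function of a symmetric variable $\xi_3$ with finite variance. Choose
$$A(x,y)=3a(y)\int\Delta(x,w)\cos(Jwy)\,dw,\qquad n=\lceil2\rho N/L_1\rceil,\qquad B=\lceil JL_2/\rho\rceil .$$
This kernel is admissible, and (a) and (d) hold with $\kappa=1/5$. By Plancherel's identity and dominated convergence, $J\|A\|^2\to3\pi$ as $J\to\infty$. Also $\log B\sim\log C\sim\frac14\log N$, so $d_H^2\sim\chi_H\log N$. Therefore
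$$\sigma^2=(1+\iota)\frac{3\pi L_1L_2}{2N\rho^2},\qquad\sigma d_H=(\tfrac12+\iota)\rho.\tag{8}$$

#### 5.5.1. Upper bound

Let $(\xi_1,\xi_2)$ have density $3\Delta$ and be independent of $\xi_3$. Then $\mathbb E(2|\xi_1|+|\xi_2|)=1/2$ and
$$\bar f(u,\theta)=\mathbb Ef\big(u+\xi_1n/N,\ \theta+(J\xi_2+\xi_3)/B\big).$$
Since $f$ is Lipschitz and bounded away from zero, exchanging the logarithm with this expectation costs $O(\rho^2)$. Hence $|\log\bar f-\log f|\le(\frac12+\iota)\rho$. Under the null we also get $D_H(\log(2\pi\bar f);\Omega)=O(\rho^2)$, because averaging over translations preserves $V_H$.

Let $\mathcal G'\subset\Omega$ be the grid with spacings $n/(JN)$ and $\pi/B$. Reject if $\hat f$ is not positive on $\mathcal G'$, or if
$$D_H(\log(2\pi\hat f);\mathcal G')>(1+\delta)\rho/2.$$
An element of $V_H$ on $\mathcal G'$ extends to $\Omega$ by rounding each coordinate to the grid. The alternative at distance $(1+\delta)\rho$ therefore implies $D_H(\log(2\pi\bar f);\mathcal G')\ge(\frac12+\delta+\iota)\rho$. Along a maximizing pattern, $\langle\gamma,Z'\rangle/|\gamma|$ has bounded variance. Since $\sigma=o(\rho)$, (2) shows that the type II error tends to zero for large $J$.

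By (2) and (8), the type I error tends to zero for large $J$ once we prove that, for every $\eta>0$,
$$D_H(Z';\mathcal G')\le(1+\eta)d_H\quad\text{w.h.p.}\tag{9}$$
For $H\ne{\rm sep}$ there are $O(\exp(\ell_Hd_H^2/2))$ patterns, each with variance at most $\ell_H+o(1)$. Then (9) follows from (1).

For separability, Lemma 3.2 reduces (9) to cycles with at most $2k$ cells, for fixed large $k$. Given such a cycle, link two of its rows if they are less than $n/N$ apart. Link two of its columns if they are less than $(\log N)/B$ apart. Contract each connected component to a vertex. The directed cycle $i_1\to j_1\to i_2\to\cdots$ becomes a closed walk, which splits into simple directed cycles. This partitions the signed cells into pieces.

A piece with $2l$ cells visits $l$ row components and $l$ column components. The number of possible such pieces, over all cycles, is thus at most $(BC)^l(\log N)^K$. If $l\ge2$, any two of its cells lie in different row components or different column components, so their covariance is $o(1)$. If $l=1$, its two cells have opposite signs, and $R\ge0$. In both cases the signed sum of $Z'$ over the piece has variance at most $2l+o(1)$.

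By (1) and a union bound, w.h.p. every such sum is at most $2l(1+\eta/2)\sqrt{\log(BC)}$. Adding the pieces proves (9).

#### 5.5.2. Lower bound

Use the laws $P_{d\gamma}$ of Proposition 5.4, with $\ell=\ell_H$ and $d=(1-\delta/2)d_H$. It suffices to show that, for large $J$, they belong to $\mathcal P^L$ and are at distance at least $(1-\delta)\rho$ from the null.

By (8), $\rho':=6\pi\sigma d/(J\|A\|^2)=(1-\delta/2+\iota)\rho$. For $\theta\in[0,\pi]$ put
$$\varphi(u,\theta)=\rho'\sum_{z\in\gamma}\gamma_z\,\Delta\big(N(u-u_z)/n,\ B(\theta-\theta_z)/J\big),$$
and extend $\varphi$ evenly and $2\pi$-periodically in $\theta$. The summands do not overlap for large $N$. For large $J$, the function $\varphi$ thus has Lipschitz constants at most $(1-\delta/4)L_1$ and $(1-\delta/4)L_2$.

Direct integration shows that the coefficients in (5) are
$$c_k(u)=\frac{a(k/B)}{2\pi}\int_{-\pi}^\pi\varphi(u,\theta)\cos k\theta\,d\theta .$$
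With $F=c_0/2+\sum_{k\ge1}c_ke^{\sqrt{-1}k\theta}$, this gives
$$\log(2\pi f)=2\operatorname{Re}\log(1+F),\qquad 2\operatorname{Re}F(u,\theta)=\mathbb E\varphi(u,\theta+\xi_3/B).$$
We have $F=O(\rho)$, and its partial derivatives are $O(\rho N/n+\rho B)=O(1)$ almost everywhere. The partial derivatives of $\log f$ therefore differ from those of $2\operatorname{Re}F$ by $O(\rho)$. This proves the Lipschitz condition on $\log f$.

The second derivative of $\varphi(u,\cdot)$ is a measure of total variation at most $16L_2$ per period. Hence $|c_k|\le8L_2/(\pi k^2)$ for $k\ge1$, and $\delta_p(k)\le\psi(k)$ by the choice of $K_1$. Since $N^2\log N=o(n^3)$, the other requirements of Definition 2.1 follow as in Appendix A.5.

Finally, at each $z\in\gamma$,
$$\gamma_z\log(2\pi f(z))\ge\rho'-L_2\mathbb E|\xi_3|/B-O(\rho^2)\ge(1-\delta)\rho$$
for large $J$ and $N$. As $\gamma$ annihilates $V_H$, this gives the required distance. ∎

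## Appendix A. Supplemental Material

### A.1. Proof of Lemma 3.2

For fix the claim is immediate. For stat and wn, both sides equal half the largest range within a column or a row respectively.

For sep, let $d$ be the maximum over patterns. It is non-negative because $-\gamma$ is a pattern whenever $\gamma$ is. Patterns annihilate $V_{\rm sep}$, so $D_{\rm sep}(\varphi)\ge d$.

Conversely, give the arc from row $i$ to column $j$ the weight $\varphi_{ij}-d$, and the reverse arc the weight $-\varphi_{ij}-d$. No directed cycle has positive weight. Hence the largest weight $\Pi(x)$ of a walk ending at a vertex $x$ is finite. Extending a walk by one arc in either direction shows that
$$|\varphi_{ij}+\Pi(i)-\Pi(j)|\le d.$$
Thus $D_{\rm sep}(\varphi)=d$.

Along a maximizing cycle, every signed residual $\gamma_{ij}(\varphi_{ij}+\Pi(i)-\Pi(j))$ must equal $d$. If that cycle has more than $2k$ cells, keep $2k-1$ consecutive arcs and close them with one further arc. Its signed residual is at least $-d$, so the new cycle has mean at least $(1-1/k)d$. ∎

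### A.2. A moment inequality

Let $U,V$ be centered filters of the same innovations. Let their $L^p$ dependence measures be $\delta^U,\delta^V$, set to zero at negative lags, with sums $\Theta_U,\Theta_V$. Suppose that $|\beta_{st}|\le1$, and that $\beta_{st}=0$ unless $|s-t|<B$ and $s,t$ lie in a set $\mathcal T$. Then
$$\Big\|\sum_{s,t}\beta_{st}(U_sV_t-\mathbb EU_sV_t)\Big\|_{p/2}\le K\Theta_U\Theta_V\sqrt{B|\mathcal T|}.\tag{10}$$

To see this, let $\mathsf P_j=\mathbb E(\cdot\mid\mathcal F_j)-\mathbb E(\cdot\mid\mathcal F_{j-1})$. By Jensen's inequality, the norm of $\mathsf P_j\xi$ is at most the norm of the change in $\xi$ when $\epsilon_j$ is resampled. Burkholder's inequality, applied to $\sum_t\beta_t\mathsf P_{t-k}V_t$ for each $k$, gives
$$\Big\|\sum_t\beta_tV_t\Big\|_p\le K\Theta_V\Big(\sum_t\beta_t^2\Big)^{1/2}.$$
By Hölder's inequality, the projection $\mathsf P_j$ of the sum in (10) therefore has $L^{p/2}$ norm at most
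$$K\sqrt B\sum_{s\in\mathcal T}\{\Theta_V\delta^U(s-j)+\Theta_U\delta^V(s-j)\}.$$
The squares of these bounds sum over $j$ to at most $KB|\mathcal T|\Theta_U^2\Theta_V^2$, by Young's inequality. A second use of Burkholder's inequality proves (10).

Now let $X_t^{[m]}=\mathbb E(X_t\mid\epsilon_{t-m+1},\dots,\epsilon_t)$. Its dependence measures are at most $\psi$, and $\|X_t-X_t^{[m]}\|_p\le\sum_{k\ge m}\psi(k)\le K/m$. The dependence measures of $X-X^{[m]}$ thus sum to at most
$$K\sum_k\min\{(1+k)^{-2},1/m\}\le Km^{-1/2}.$$
Let $Z^{[m]}$ be the centered quadratic form in $X^{[m]}$ with the same coefficients as $Z$. These coefficients are $O((nB)^{-1/2})$, since $\bar f\ge f_*/2$ by the first paragraph of A.3. By (10),
$$\|Z-Z^{[m]}\|_{p/2}\le Km^{-1/2},\qquad\|Z\|_{p/2}\le K.\tag{11}$$

### A.3. Proof of Lemma 5.1

Orthogonality of the projections bounds all covariances at lag $k$ by $\sum_j\psi(j)\psi(j+|k|)\le K(1+|k|)^{-2}$. Also $|r(u,k)-r(u',k)|\le K|u-u'|$. Summing the smaller of these two bounds shows that $f$ is Hölder of order $1/2$ in $u$. The covariance decay gives the same in $\theta$. Since $|\int A(x,k/B)dx-1|\le K\min(|k|/B,1)$, we likewise get $\bar f=f+O(C^{-1/2}+B^{-1/2})$.

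We pass from $\mathbb E\hat f$ to $\bar f$ in three steps.

1. Replacing $w$ by $A$ costs $O(B/n)$.
2. Replacing $\mathbb EX_sX_{s-k}$ by $r(s/N,k)$ costs at most $K\sum_{1\le k<B}\min(k/N,k^{-2})\le K\sqrt{B/N}$.
3. Replacing the sum over $s$ by an integral costs $O(1/n+B/N)$.

The total is $O(\sigma^2+\sigma C^{-1/2})$, as required.

For the covariance take $m=\lceil\nu^{1/4}\rceil$. By (11), replacing $Z$ by $Z^{[m]}$ costs $O(\nu^{-1/8})$. Let $\alpha_{st}$ and $\alpha'_{st}$ be the coefficients at $z$ and $z'$. Only $O(nm^3)$ of the relevant fourth cumulants are non-zero, so the covariance is
$$2\sum_{s,t}\ \sum_{|h|,|h'|<m}\alpha_{st}\alpha'_{s+h,t+h'}\,\mathbb E(X^{[m]}_sX^{[m]}_{s+h})\,\mathbb E(X^{[m]}_tX^{[m]}_{t+h'})+O(m^3/B).$$
Freeze the filter at time $u$ in both expectations, and replace $w_{u'}(s+h,t+h')$ by $w_{u'}(s,t)$. This costs $O(m^2(n/N+m/B+B/n))=O(\nu^{-1/4})$. Summing over $h,h'$ leaves
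$$\frac{f^{[m]}(u,\theta')^2}{\bar f(z)\bar f(z')}\cdot\frac{2}{nB\|A\|^2}\sum_{s,t}w_u(s,t)w_{u'}(s,t)\cos((s-t)\theta)\cos((s-t)\theta'),\tag{12}$$
where $f^{[m]}=f+O(m^{-1/2})$ is the spectrum of $X^{[m]}$.

For a Lipschitz function $g$ supported in $[-1,1]$ and $|\lambda|\le\pi$,
$$\frac1B\sum_kg(k/B)\cos k\lambda=\int g(y)\cos(B\lambda y)\,dy+O(B^{-1/2}).\tag{13}$$
Indeed, the Riemann sum error is $O(1/B+|\lambda|)$. Both the sum and the integral are also $O(1/(B|\lambda|))$, by summation and integration by parts.

Since $\theta+\theta'$ stays away from $2\pi\mathbb Z$, (13) shows that the second factor in (12) is $R(z,z')+O(\nu^{-1/2})$. The first factor is bounded. It equals $1+O(\nu^{-1/8})$ if $|u-u'|<n/N$ and $|\theta-\theta'|\le B^{-1/2}$. In all other cases $R=O(B^{-1/2})$. ∎

### A.4. Proof of Lemma 5.2

Take $m=\lceil N^{\kappa/4}\rceil$ and consecutive intervals $I_b$ of length $q=\lceil nN^{-\kappa/2}\rceil$, the last possibly shorter. By (11), $\|Z-Z^{[m]}\|_{p/2}\le K\zeta$.

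Let $U_b$ be the part of $Z^{[m]}$ in which both indices lie in $I_b$, at distance at least $m$ from its left end. The $U_b$ depend on disjoint sets of innovations and are therefore independent.

The omitted terms have both indices within $B+m$ of an endpoint of some interval. The window contains $O((B+m)n/q)=O(nN^{-\kappa/4})$ such indices. By (10), the omitted part has $L^{p/2}$ norm at most $K\zeta$, and $\|U_b\|_{p/2}\le K\sqrt{q/n}$.

Let $W_b$ be $U_b\mathbf 1\{|U_b|\le\zeta\}$ minus its mean. Then
$$\|U_b-W_b\|_{p/4}\le2\|U_b\|_{p/2}^2/\zeta\le Kq/(n\zeta).$$
These differences are independent and centered, and only $O(n/q)$ of them are non-zero. By Burkholder's inequality, their sum has $L^{p/4}$ norm at most $K\sqrt{q/n}/\zeta\le K\zeta$. ∎

### A.5. Proof of Lemma 5.3

Write $\langle v,Z^0\rangle=\frac12(X^\top MX-\operatorname{tr}M)$, where
$$M_{st}=\frac2{n\sigma}\sum_zv_zw_{u_z}(s,t)\cos((s-t)\theta_z).$$
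This matrix has $O(nB)$ non-zero entries, with $O(B)$ in each row and column. Each entry is $O(|v|(nB)^{-1/2})$. Hence $\|M\|_{\rm op}\le K\sigma|v|$ and $\|M\|_F\le K|v|$.

(1) If $\lambda_i$ are the eigenvalues of $M$, then
$$\Lambda(v)=-\tfrac12\sum_i\{\log(1-\lambda_i)+\lambda_i\}=\tfrac14\|M\|_F^2+O(\sigma|v|^3).$$
Since $\frac12\|M\|_F^2=v^\top\Sigma v$, the claim follows. Note also that $Q_v=\mathcal N(0,(I-M)^{-1})$. For a single cell, diagonalizing $M$ gives the weighted $\chi^2$ representation used in Section 5.4.

(2) Write (5) as $X=(I+\Xi)\epsilon$ with $\Xi$ lower triangular. No innovation with index below $1$ occurs, because $\Omega$ is interior. The matrix $\Xi$ obeys the same norm bounds as $M$. Admissibility gives $\|\Xi+\Xi^\top-M\|_F\le K|v|B/n$. Therefore
$$\|(I+\Xi)(I+\Xi)^\top-(I-M)^{-1}\|_F\le K\sigma\log N\to0 .$$
Both covariance matrices tend to $I$ in operator norm. The Kullback–Leibler divergence is then bounded by a constant times the square of this Frobenius norm, and Pinsker's inequality applies.

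(3) Under $P_v$, we have $r(u,k)=\mathbf 1\{k=0\}+c_{|k|}(u)$ plus remainders. Their absolute sum over $k$ is at most $(\sum_{k\ge0}|c_k(u)|)^2=O(\sigma^2\log N)$. Insert this into the definition of $\bar f$ and use (13) to get
$$2\pi\bar f(z)=1+\sigma\sum_{z'}v_{z'}\{R(z,z')+O(B^{-1/2})\}+O(\sigma^2\log N).$$
Taking logarithms proves the claim.

(4) We have $|c_k|\le K\sqrt{\log N/(nB)}$. For large $N$, Condition (c) thus gives $\delta_p(k)\le\psi(B)\le\psi(k)$ for $1\le k<B$. Also $\delta_p(k)=0$ for $k\ge B$, and $\delta_p(0)\le(2+o(1))\|\epsilon_0\|_p\le\psi(0)$. The $L^2$ Lipschitz constant of the filter is at most
$$K\sqrt B\,\sqrt{\frac{\log N}{nB}}\,\frac Nn=K\Big(\frac{N^2\log N}{n^3}\Big)^{1/2}\to0 .$$
Finally, $2\pi f\to1$ uniformly, so $f\ge f_*$ for large $N$. ∎
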